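# Removing spurious modes by sparse stiffness updating: a trace criterion for lumped-mass quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic Rayleigh quotient cuts remove spurious modes from an updated symmetric model, and each cut restricts the damping matrix $D$. We ask which restrictions on $D$ are really needed when the stiffness matrix $K$ can be changed within a fixed sparsity pattern. Assume that the mass matrix $M$ is diagonal, that the pattern is connected and contains the diagonal, and that neither eigenvectors nor bounds on the entries are prescribed. We prove that only a trace matters: for every symmetric $D$ of order $n$, possibly indefinite, the infimum over $K$ of the largest real part of an eigenvalue is $-\operatorname{tr}(M^{-1}D)/(2n)$. For generic $D$, all eigenvalues can be placed exactly on this vertical line. For diagonal $D$, they can be placed at any $n$ conjugate pairs of points of the line. The proofs compute a topological degree, which counts the linear extensions of an oriented spanning tree. They also yield a sparse Schur–Horn theorem, a path-following construction for diagonal $D$, and a sufficient condition for removing spurious modes without altering $D$ or the measured eigenpairs.

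**Keywords:** Quadratic matrix model updating, indefinite damping, inverse eigenvalue problem, sparsity, topological degree.

## 1 Introduction

After discretization by finite elements, the free vibrations of a structure are described by

$$M\ddot x(t)+D\dot x(t)+Kx(t)=0,$$

where the mass, damping, and stiffness matrices are real and symmetric of order $n\ge2$, and $M$ is positive definite. Frequencies and decay rates are read from the $2n$ eigenvalues of

$$Q(\lambda)=\lambda^2M+\lambda D+K; \tag{1}$$

see [17]. In model updating, $D$ and $K$ are corrected to agree with measurements, while their symmetry and sparsity are retained. The correction may move unmeasured eigenvalues into a forbidden half-plane $\Re(\lambda)>\hat\lambda$. The associated modes are then called spurious.

Andretta, Birgin, and Raydan [1] remove such modes with an inner-outer method. Whenever a spurious eigenvector $u$ is found, they add a constraint, or cut, on a root of the scalar polynomial $u^*Q(\theta)u$. As we show in Section 2, a model that has no spurious modes and satisfies this cut also satisfies

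$$u^*Du>-2\hat\lambda\,u^*Mu. \tag{2}$$

Thus, one direction at a time, the cuts push $D+2\hat\lambda M$ towards positive definiteness. Yet a system with indefinite damping can be stable [9]. This suggests the question studied here: *if the stiffness may be changed within its sparsity pattern, what does the absence of spurious modes really require of the damping?*

One requirement is evident. The eigenvalues add up to $-\operatorname{tr}(M^{-1}D)$, so this trace must be at least $-2n\hat\lambda$. Summing (2) over an $M$-orthonormal basis gives the strict form of the same inequality. We prove that this single strict inequality is sufficient when $M$ is diagonal, the pattern is connected and contains the diagonal, and no eigenvectors or bounds on the entries are imposed. Changing the entries of $K$ on the diagonal and on one spanning tree, and setting the others to zero, is enough. When measured eigenvectors must be retained, we obtain a sufficient condition of the same kind, and we show that the trace alone can no longer decide.

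For a *dense* stiffness matrix, the trace criterion follows from known ideas. By Horn's theorem [14], a symmetric matrix has constant diagonal in some orthonormal basis, and one takes a large $K$ with this eigenbasis. The same mechanism underlies stabilization by rotation [6, 7]. A recent trace criterion for gyroscopic stabilization [20] also allows an unrestricted pattern. This argument is not available for a tree, where $K$ has only $2n-1$ parameters and its eigenbasis cannot be chosen at will.

The sparse inverse results known to us either treat the damping as an unknown or give it a special form. Ram and Elhay [16] construct both $D$ and $K$ in the tridiagonal case. Hassani Monfared and Lancaster [13] allow arbitrary graphs, but they also choose both matrices, and they prescribe distinct real eigenvalues. Veselić [19] reconstructs a chain with one damper at its end; see also [2]. Freitas and Lancaster [10] optimize the decay rate in the opposite setting, with $K$ fixed and $D$ free. We know of no earlier result that covers arbitrary prescribed damping and an arbitrary connected stiffness pattern, even when the damping is diagonal.

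Section 2 formulates the problem and states the results. Section 3 introduces a homotopy, derives an algorithm from it, and contains the proofs. Section 4 gives exact examples, including one in which a single cut increases the size of the update by an unbounded factor. Section 5 discusses what remains open.

## 2 Mathematical formulation and main results

For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal S(G)$ be the space of real symmetric matrices whose $(i,j)$ entry vanishes whenever $i\ne j$ are not adjacent. Diagonal entries are free and, as in [1], an entry of the pattern is allowed to become zero. We call $K\in\mathcal S(G)$ a *spring network* if its entries on all edges are negative and all its row sums are positive. Such a matrix is positive definite.

Let $\alpha(D,K)$ be the largest real part of an eigenvalue of (1), and set

$$\bar d=\frac1n\operatorname{tr}(M^{-1}D).$$

The mean of the eigenvalues is $-\bar d/2$. Hence

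$$\alpha(D,K)\ge-\bar d/2, \tag{3}$$

with equality exactly when all eigenvalues have the same real part.

We first justify (2). A cut of [1] requires a designated root of $u^*Q(\theta)u$ to have real part at most $\hat\lambda-\varepsilon$, where $\varepsilon>0$. Suppose that it holds and that $\alpha(D,K)\le\hat\lambda$. The matrix $Q(\rho)$ is nonsingular for real $\rho>\hat\lambda$ and positive definite for large $\rho$, so it is positive definite for all $\rho>\hat\lambda$. The other root is therefore either real and at most $\hat\lambda$, or conjugate to the designated one. In both cases the sum of the roots, $-u^*Du/u^*Mu$, is smaller than $2\hat\lambda$, which is (2).

Our answer to the question is the following.

**Theorem 2.1** *Let $M$ be diagonal and positive definite, let $G$ be connected, and let $D$ be any real symmetric matrix.*

*(a) We have*
$$\inf_{K\in\mathcal S(G)}\alpha(D,K)=-\bar d/2,$$
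*and the infimum is the same over spring networks.*

*(b) Suppose that $G$ has a spanning tree in which no edge cuts off a vertex set where the numbers $d_{ii}/m_{ii}$ have mean $\bar d$. Then the infimum is attained by a positive definite $K\in\mathcal S(G)$.*

*(c) If $D$ is diagonal, then for all $\omega_1,\dots,\omega_n\ge0$ there is a positive semidefinite $K\in\mathcal S(G)$ such that*
$$\det Q(\lambda)=\det M\,\prod_{j=1}^n\big((\lambda+\bar d/2)^2+\omega_j^2\big).$$

The hypothesis in (b) holds for all $D$ outside finitely many hyperplanes. Part (c) includes the case in which all $2n$ eigenvalues coincide. Connectivity is necessary in (a): if $G$ is disconnected and $D$ is diagonal, then (3) applies to each component separately.

We deduce Theorem 2.1 from a result that allows unequal decay rates. Let $T$ be a tree on $\{1,\dots,n\}$ and let $d,f\in\mathbb R^n$. We write $f\prec_T d$ if $\sum_j f_j=\sum_i d_i$ and, for each edge $e$, one of the two components of $T-e$ has a vertex set $S_e$ such that

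$$\sum_{j\in J}f_j\le\sum_{i\in S_e}d_i\qquad\text{for all }J\subset\{1,\dots,n\}\text{ with }|J|=|S_e|. \tag{4}$$

The relation is *strict* if all the inequalities (4) are strict. The constant vector with the same sum as $d$ always satisfies $f\prec_Td$: take for $S_e$ a side on which the mean of $d$ is at least its overall mean.

**Theorem 2.2** *Let $M=I$, let $D$ be real symmetric with diagonal $d$, and let $f\prec_Td$. In each of the following cases, a matrix $K\in\mathcal S(T)$ with nonpositive off-diagonal entries and the stated property exists.*

*(a) If $D$ is diagonal and $g_j\ge f_j^2/4$ for all $j$, then $K$ is positive semidefinite and*
$$\det Q(\lambda)=\prod_{j=1}^n(\lambda^2+f_j\lambda+g_j). \tag{5}$$

*(b) If $g_1,\dots,g_n$ are any real numbers, then there is an orthonormal basis $v_1,\dots,v_n$ with*
$$Kv_j=g_jv_j,\qquad v_j^TDv_j=f_j,\qquad j=1,\dots,n.$$

*(c) If $f\prec_Td$ is strict, the $g_j$ are positive and distinct, and $\tau$ is sufficiently large, then $K$ is positive definite and $\det Q(\lambda)=\prod_j(\lambda^2+f_j\lambda+\tau^2g_j)$.*

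Part (b) is a sparse Schur–Horn theorem. It implies that every symmetric matrix has constant diagonal in an eigenbasis of some matrix with any prescribed tree pattern and any prescribed spectrum. When $T$ is a path and $D$ is diagonal and monotone along it, (b) is essentially the surjectivity statement in the convexity theorem of Bloch, Flaschka, and Ratiu [4]. In that situation $\prec_T$ is ordinary majorization, and the condition in (a) is sharp.

**Corollary 2.1** *Let $M=I$ and $g_j>f_j^2/4$ for all $j$. Assume either that $G$ is complete, or that $D$ is diagonal and monotone along a Hamiltonian path of $G$. Then (5) has a solution $K\in\mathcal S(G)$ if and only if $f$ is majorized by the vector of eigenvalues of $D$.*

To retain measured eigenpairs, we stiffen the model only in directions that do not affect them. Here $M$ need not be diagonal.

**Theorem 2.3** *Let $M$ be positive definite and let $Q(\lambda_k)x_k=0$ for $k=1,\dots,p$, with $x_k\neq0$ and distinct $\lambda_k$. Let $W=[w_1,\dots,w_m]\in\mathbb R^{n\times m}$ and a graph $\Gamma$ on $\{1,\dots,m\}$ satisfy*

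$$W^TM^{-1}W=I,\qquad W^Tx_k=0\ \text{ for all }k,\qquad W\mathcal S(\Gamma)W^T\subset\mathcal S(G).$$

*Let the columns of $Z$ be a basis of $\ker W^T$. For each connected component $C$ of $\Gamma$, set*

$$\bar d_C=\frac1{|C|}\sum_{i\in C}w_i^TM^{-1}DM^{-1}w_i .$$

*Then there is a positive semidefinite $\Omega\in\mathcal S(G)$ such that $Q(\lambda)+\tau^2\Omega$ has the eigenpairs $(\lambda_k,x_k)$ for every $\tau$. As $\tau\to\infty$, $2(n-m)$ of its eigenvalues converge to those of $Z^TQZ$. The others consist of $2|C|$ eigenvalues for each component $C$, with real parts converging to $-\bar d_C/2$.*

*In particular, suppose that $\bar d_C>-2\hat\lambda$ for every $C$ and that the unmeasured eigenvalues of $Z^TQZ$ have real part less than $\hat\lambda$. Then, for large $\tau$, all unmeasured eigenvalues of $Q+\tau^2\Omega$ have real part less than $\hat\lambda$.*

Two choices of $W$ are of particular interest.

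First, suppose that $M$ is diagonal and that the measured eigenvectors vanish on a set of coordinates, as in Example 4 of [1]. Take the columns $\sqrt{m_{ii}}\,\mathbf e_i$ for those coordinates, where $\mathbf e_i$ is the $i$th coordinate vector, and let $\Gamma$ be the induced subgraph. The damping on each component of $\Gamma$ then enters the condition only through its mean.

Second, let $p=0$ and let $M=WW^T$ be the Cholesky factorization of a matrix of half-bandwidth $b$. Take a path for $\Gamma$. We find that the infimum of $\alpha(D,K)$ over symmetric $K$ of half-bandwidth $b+1$ is again $-\bar d/2$.

## 3 Homotopy and algorithmic framework

We use the standard properties of the Brouwer degree [8]. It is invariant under homotopies with no zeros on the boundary, it is the sum of the signs of the Jacobian determinants when all zeros are nonsingular, and a nonzero degree implies that a zero exists.

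Degree arguments are classical in inverse eigenvalue problems [11]. The face structure of sets of isospectral matrices on paths and trees is described in [18, 3]. The idea of reading a degree from the vertices of such a set is in the spirit of the twisted polytopes of [15]. None of those results is needed below.

Until the proof of Theorem 2.2, we assume that

$$M=I,\qquad f\prec_Td\text{ is strict},\qquad g_j>f_j^2/4\text{ for all }j,\qquad\text{the }g_j\text{ are distinct}. \tag{6}$$

Write each edge of $T$ as an ordered pair $e=(i,j)$ with $i\in S_e$. A permutation $\sigma$ is *admissible* if $g_{\sigma(i)}<g_{\sigma(j)}$ for every edge $(i,j)$. The number $\ell$ of admissible permutations is the number of linear extensions of the oriented tree. Since a tree has no cycles, $\ell\ge1$.

The unknowns are a number $a_i$ for each vertex and a number $y_e$ for each edge. For $y\ge0$, let $K(a,y)\in\mathcal S(T)$ have diagonal $a$ and entry $-\sqrt{y_e}$ on the edge $e$. For $s,t\in[0,1]$, define

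$$P_s(\lambda)=\prod_{j=1}^n(\lambda^2+sf_j\lambda+g_j)$$

and

$$F_{s,t}(a,y)=\sum_{\mu}\ \prod_{e\in\mu}\big(-y_e(1-t+t\lambda)\big)\prod_{i\text{ not covered by }\mu}(\lambda^2+sd_i\lambda+a_i)\;-\;P_s(\lambda), \tag{7}$$

where $\mu$ runs over all matchings of $T$, including the empty one.

A nonempty matching contributes a polynomial of degree at most $2n-3$. Since $\sum d_i=\sum f_j$, the map $F_{s,t}$ sends $\mathbb R^{2n-1}$ into the $(2n-1)$-dimensional space $\mathcal P$ of real polynomials of degree at most $2n-2$. The determinant of a matrix with a tree pattern is a sum over matchings, so for $y\ge0$

$$F_{s,0}(a,y)=\det\big(\lambda^2I+s\lambda\operatorname{diag}(d)+K(a,y)\big)-P_s(\lambda). \tag{8}$$

For diagonal $D$, equation (5) thus corresponds to $(s,t)=(1,0)$. We will see that the zeros at $(s,t)=(0,1)$ are explicit. The first lemma prevents zeros from being lost in between.

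**Lemma 3.1** *There is $R>0$ such that every solution of $F_{s,t}(a,y)=0$ with $s,t\in[0,1]$ and $y\ge0$ satisfies $0<a_i<R$, $y_e<R$, and*

$$\sum_ia_i=\sum_jg_j+\frac{s^2}{2}\big(\|d\|_2^2-\|f\|_2^2\big). \tag{9}$$

*If $t=0$, then $K(a,y)$ is positive definite. If $s>0$, then $y_e>0$ for every edge.*

**Proof.** For real $\rho\ge0$, let $N(\rho)\in\mathcal S(T)$ have diagonal entries $\rho^2+sd_i\rho+a_i$ and edge entries $-\sqrt{y_e(1-t+t\rho)}$. By (7), $\det N(\rho)=P_s(\rho)$, which is positive by (6). The matrix $N(\rho)$ is positive definite for large $\rho$, and hence, by continuity, for all $\rho\ge0$. Taking $\rho=0$ gives $a_i>0$, and also the assertion for $t=0$.

Comparing coefficients of $\lambda^{2n-2}$ gives (9), which bounds $a$. The principal minors of order two of $N(1)$ give

$$y_e<(1+sd_i+a_i)(1+sd_j+a_j),\qquad e=(i,j),$$

which bounds $y$.

Finally, suppose that $s>0$ and $y_e=0$. The sum in (7) then factors into the corresponding sums for the two components of $T-e$. The factor belonging to $S_e$ is real and monic of degree $2|S_e|$, and its second coefficient is $s\sum_{i\in S_e}d_i$. This factor divides $P_s$, whose quadratic factors are irreducible over $\mathbb R$. It is therefore a product of $|S_e|$ of them, and its second coefficient equals $s\sum_{j\in J}f_j$ for some $J$ with $|J|=|S_e|$. This contradicts the strictness of (4). $\square$

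Set $B=(0,R)^{2n-1}$ and $H_s=F_{s,1-s}$. For a permutation $\sigma$, let $z_\sigma$ be the point with $a_i=g_{\sigma(i)}$ and $y=0$.

**Lemma 3.2** *The zeros of $H_0$ in $\overline B$ are the $n!$ points $z_\sigma$, and they are nonsingular. Each extends to a smooth branch of zeros of $H_s$, on which*

$$y_e=s\,\big(g_{\sigma(j)}-g_{\sigma(i)}\big)\sum_{l\in S_e}\big(d_l-f_{\sigma(l)}\big)+O(s^2),\qquad e=(i,j). \tag{10}$$

*For small $s>0$, the zeros of $H_s$ in $B$ are exactly those on the $\ell$ branches with $\sigma$ admissible, and their Jacobian determinants have the same sign. Consequently,*

$$|\deg(F_{s,t},B,0)|=\ell\qquad\text{for }0<s\le1,\ \ 0\le t\le1. \tag{11}$$

**Proof.** The coefficient of $\lambda^{2n-3}$ in $H_0(a,y)$ is $-\sum_ey_e$. A zero in $\overline B$ therefore has $y=0$. Then $\prod_i(\lambda^2+a_i)=P_0(\lambda)$, so the zero is one of the $z_\sigma$. Conversely, each $z_\sigma$ is a zero.

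We compute the differential at $z_\sigma$ and $s=0$ in a direction $(\dot a,\dot y,\dot s)$. Only matchings with at most one edge contribute. Using

$$\frac1{(\lambda^2+a_i)(\lambda^2+a_j)}=\frac1{a_j-a_i}\left(\frac1{\lambda^2+a_i}-\frac1{\lambda^2+a_j}\right),$$

we find that the differential equals

$$P_0(\lambda)\sum_{i=1}^n\frac{\dot a_i+\lambda\xi_i}{\lambda^2+g_{\sigma(i)}},
\qquad
\xi=\dot s\,(d-f_\sigma)-\sum_{e=(i,j)}\frac{\dot y_e}{g_{\sigma(j)}-g_{\sigma(i)}}(\mathbf e_i-\mathbf e_j), \tag{12}$$

where $(f_\sigma)_i=f_{\sigma(i)}$.

Let $\mathbb R_0^n$ be the space of vectors whose entries add up to zero. For $\dot s=0$, the map (12) is the composition of four linear maps:

1. Each $\dot y_e$ is divided by $g_{\sigma(j)}-g_{\sigma(i)}$.
2. The resulting numbers $c_e$ are sent to $\xi=-\sum_ec_e(\mathbf e_i-\mathbf e_j)$. This is an isomorphism onto $\mathbb R_0^n$ because $T$ is a tree.
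3. The entries of both $\dot a$ and $\xi$ are relabeled by $\sigma$. A permutation has determinant $\operatorname{sgn}\sigma$ on $\mathbb R^n$ and also on $\mathbb R_0^n$, so this map has determinant $1$.
4. A pair $(\beta,\gamma)\in\mathbb R^n\times\mathbb R_0^n$ is sent to $P_0\sum_j(\beta_j+\lambda\gamma_j)/(\lambda^2+g_j)$. By partial fractions, this is an isomorphism onto $\mathcal P$.

The second and fourth maps do not depend on $\sigma$. In fixed bases, the Jacobian determinant at $z_\sigma$ is therefore

$$c\prod_{e=(i,j)}\big(g_{\sigma(j)}-g_{\sigma(i)}\big)^{-1}, \tag{13}$$

where $c\neq0$ is independent of $\sigma$.

The implicit function theorem gives the branches, and (12) shows that their tangents satisfy $\dot a=0$ and $\xi=0$. When the entries of $\xi$ are summed over $S_e$, all edges other than $e$ cancel. This gives (10).

The sum in (10) is positive because (4) is strict. Hence a branch lies in $B$ for small $s>0$ if $\sigma$ is admissible, and it lies outside $\overline B$ otherwise. By compactness, $H_s$ has no other zeros in $\overline B$ for small $s$. For every admissible $\sigma$, the number (13) has the sign of $c$. Thus $|\deg(H_s,B,0)|=\ell$ for small $s>0$.

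By Lemma 3.1, $F_{s,t}$ has no zeros on $\partial B$ when $s>0$. Homotopy invariance now gives (11). $\square$

The equality of the signs also leads to a construction.

**Algorithm 3.1.** Let a tree $T$, a matrix $D=\operatorname{diag}(d)$, and vectors $f,g$ satisfying (6) be given.

**Step 1.** *Orient the tree*

Direct each edge $e$ away from $S_e$, which is the side with the larger mean damping.

**Step 2.** *Choose a starting point*

Sort the vertices topologically, and assign the numbers $g_j$ to them in increasing order. This defines an admissible $\sigma$.

**Step 3.** *Continuation step*

Starting at $(z_\sigma,0)$ in the direction of increasing $s$, follow the curve $H_s(a,y)=0$ by arc length until $s=1$.

**Step 4.** *Recover the stiffness*

Return $K(a,y)$.

**Remark.** The parameter $s$ need not increase monotonically along the curve. The next theorem concerns exact path following. Its proof combines Lemma 3.2 with the transversality argument of Chow, Mallet-Paret, and Yorke [5].

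**Theorem 3.1** *Fix $T$ and $d$. For almost every $(f,g)$ satisfying (6), with respect to Lebesgue measure on the hyperplane $\sum f_j=\sum d_i$, the curve in Step 3 is smooth and reaches $s=1$ after finite length. The returned matrix solves (5), and the $\ell$ admissible permutations give $\ell$ different solutions.*

**Proof.** For $s>0$, the derivative of $H_s$ with respect to $(f,g)$ is

$$(\dot f,\dot g)\in\mathbb R_0^n\times\mathbb R^n\ \longmapsto\ -P_s(\lambda)\sum_j\frac{\dot g_j+s\lambda\dot f_j}{\lambda^2+sf_j\lambda+g_j}.$$

The denominators are distinct irreducible quadratics, so this map is onto $\mathcal P$. By the parametric Sard theorem, for almost every $(f,g)$, zero is a regular value both of $(a,y,s)\mapsto H_s(a,y)$ on $0<s<1$ and of $H_1$.

For such data, take the zeros in $B\times(0,1]$ together with the $\ell$ admissible starting points. By Lemmas 3.1 and 3.2, they form a compact smooth one-dimensional manifold. Its boundary consists of the starting points and the zeros with $s=1$.

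Orient this manifold by requiring a positive determinant for the full Jacobian matrix with the unit tangent appended as its last row. By Cramer's rule, $\dot s$ then has the sign of $\det\partial_{(a,y)}H_s$. An arc joining two starting points would have opposite signs of $\dot s$ at its two ends, contrary to Lemma 3.2. Each starting point is therefore joined to its own zero with $s=1$. These zeros solve (5) by (8), and they give different matrices because $K(a,y)$ determines $(a,y)$. $\square$

**Proof of Theorem 2.2.** (a) Under (6), formula (11) provides a zero of $F_{1,0}$ in $B$. The claim follows from (8) and Lemma 3.1.

In general, orient the edges away from the sets $S_e$ in (4). For small $\eta>0$, make the replacements

$$d\ \to\ d+\eta\sum_{e=(i,j)}(\mathbf e_i-\mathbf e_j),\qquad g_j\ \to\ g_j+j\eta. \tag{14}$$

They preserve $\sum_id_i$ and increase each $\sum_{i\in S_e}d_i$ by $\eta$, so (6) holds. The corresponding solutions are positive definite, and their traces are bounded by (9). A subsequence converges as $\eta\to0$, and its limit has the required properties.

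(b) and (c). Assume (6) first. For $r\in[0,1]$, let

$$D_r=(1-r)\operatorname{diag}(d)+rD.$$

For $s>0$, define $\Phi_{s,r}(a,y)\in\mathcal P$ by dividing by $s$ the coefficients of the odd powers of $\lambda$ in

$$\det\big(\lambda^2I+s\lambda D_r+K(a,y)\big)-P_s(\lambda).$$

Those coefficients are polynomials in $s,r,a,\sqrt y$ that vanish at $s=0$. Hence $\Phi$ extends continuously to $s=0$ on $\overline B$.

The even part of $\Phi_{0,r}$ is $F_{0,0}$. It vanishes exactly when $K(a,y)$ has the eigenvalues $g_1,\dots,g_n$. In that case, with unit eigenvectors $v_j$, differentiation of the determinant shows that the odd part is

$$\lambda P_0(\lambda)\sum_j\frac{v_j^TD_rv_j-f_j}{\lambda^2+g_j}.$$

Thus the zeros of $\Phi_{0,r}$ are exactly the solutions of (b) for the matrix $D_r$.

We claim that none of them lies on $\partial B$. The bounds in Lemma 3.1 apply, so we only need to exclude $y_e=0$. If $y_e=0$, then $K(a,y)$ is block diagonal. Its eigenvalues are simple, so some of its eigenvectors $v_j$, $j\in J$, form an orthonormal basis of the coordinate subspace of $S_e$. It follows that $|J|=|S_e|$ and

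$$\sum_{j\in J}f_j=\sum_{j\in J}v_j^TD_rv_j=\sum_{i\in S_e}d_i,$$

which contradicts strictness. Note that the off-diagonal entries of $D$ do not appear in this identity.

By compactness, there is $s_0\in(0,1]$ such that $\Phi_{s,r}$ has no zeros on $\partial B$ for $0\le s\le s_0$ and $0\le r\le1$. Its degree is constant on this rectangle. For $r=0$ and $s>0$, it is $F_{s,0}$ followed by a positive diagonal scaling, so the degree is $\pm\ell\ne0$.

A zero of $\Phi_{0,1}$ proves (b). A zero of $\Phi_{s,1}$ with $s=1/\tau\le s_0$ gives, after rescaling $\lambda$,

$$\det\big(\lambda^2I+\lambda D+\tau^2K(a,y)\big)=\prod_j(\lambda^2+f_j\lambda+\tau^2g_j).$$

This symmetric pencil is nonsingular on the real axis. It is therefore positive definite there, in particular at $\lambda=0$. This proves (c) under (6).

To remove (6) in (c), multiply all $g_j$ by one large constant and absorb it into $\tau$. To remove it in (b), add one large constant to all $g_j$, which only shifts $K$ by a multiple of $I$. Then apply (14) to $g$ and to the diagonal of $D$, and let $\eta\to0$ along a subsequence on which the orthonormal bases converge. $\square$

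For the remaining proofs we need a standard first-order expansion.

**Lemma 3.3** *Let $D,K,\Omega$ be real symmetric, and let $g>0$ be a simple eigenvalue of $\Omega$ with unit eigenvector $v$. As $\tau\to\infty$, the pencil $\lambda^2I+\lambda D+K+\tau^2\Omega$ has the eigenvalues*
$$-\tfrac12v^TDv\pm\mathrm i\tau\sqrt g+O(1/\tau).$$

**Proof.** With $\lambda=\tau\nu$ and $s=1/\tau$, the characteristic equation is

$$\varphi(\nu,s)=\det(\nu^2I+s\nu D+s^2K+\Omega)=0.$$

At $\nu_0=\pm\mathrm i\sqrt g$ and $s=0$, the adjugate of this matrix is $c\,vv^T$ with $c\ne0$. Hence $\varphi_\nu=2c\nu_0$ and $\varphi_s=c\nu_0\,v^TDv$ at that point. The implicit function theorem gives $\nu=\nu_0-\frac s2v^TDv+O(s^2)$. $\square$

**Proof of Theorem 2.1.** Congruence by $M^{-1/2}$ preserves the eigenvalues of the pencil, the pattern, and the signs of the entries. Apply Theorem 2.2 to $M^{-1/2}DM^{-1/2}$, a spanning tree of $G$, and $f=(\bar d,\dots,\bar d)$.

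Theorem 2.2(a) with $g_j=\bar d^2/4+\omega_j^2$ gives part (c). The hypothesis of part (b) says that $f\prec_Td$ is strict, so Theorem 2.2(c) gives part (b).

For part (a), let $A$ be the matrix provided by Theorem 2.2(b) with $g_j=j$. Set $\Omega=M^{1/2}(A+\gamma I)M^{1/2}$, where $\gamma>0$ is so large that all row sums are positive. By Lemma 3.3, which accounts for all $2n$ eigenvalues,

$$\alpha(D,\tau^2\Omega)\to-\bar d/2 .$$

For fixed $\tau$, adding a small positive multiple of the Laplacian of $G$ produces a spring network and changes $\alpha$ arbitrarily little. Together with (3), this proves the claim. $\square$

**Proof of Corollary 2.1.** If $G$ is complete, we may diagonalize $D$ orthogonally and order its eigenvalues, which reduces the first case to the second. On a path along which $d$ decreases, take the initial segments as the sets $S_e$. Then (4) is majorization, and Theorem 2.2(a) gives sufficiency.

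Conversely, (5) implies that $Q$ is positive definite on the real axis. A monic Hermitian matrix polynomial that is positive semidefinite on the real axis has a factorization $L(\bar\lambda)^*L(\lambda)$ with $L$ monic [12, Chapter 12]. Thus

$$Q(\lambda)=(\lambda I-Y^*)(\lambda I-Y)$$

for some complex matrix $Y$. The eigenvalues of $Y$ have real parts $-f_j/2$. In a Schur basis of $Y$, the matrix $D=-(Y+Y^*)$ therefore has diagonal $f$, up to order. The diagonal of a Hermitian matrix is majorized by its eigenvalues. $\square$

**Proof of Theorem 2.3.** Normalize $Z$ so that $Z^TMZ=I$, and let $U=[M^{-1}W,\ Z]$. Then $U^TMU=I$ and $W^TU=[I,\ 0]$.

For each component $C$, apply Theorem 2.2(b) to a spanning tree of $C$, the corresponding principal block of $U^TDU$, and the constant vector with entries $\bar d_C$. The case $|C|=1$ is trivial. Choose the $m$ prescribed eigenvalues to be positive and distinct. Let $A\in\mathcal S(\Gamma)$ be the direct sum of the resulting matrices, and set $\Omega=WAW^T$. Then

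$$\Omega\in\mathcal S(G),\qquad \Omega x_k=0,\qquad U^T\Omega U=A\oplus0.$$

In particular, the measured eigenpairs are retained.

Lemma 3.3 gives $2m$ unbounded eigenvalues whose real parts have the stated limits. Moreover, coefficient by coefficient,

$$\tau^{-2m}\det\big(U^T(Q(\lambda)+\tau^2\Omega)U\big)\ \longrightarrow\ \det A\,\det\big(Z^TQ(\lambda)Z\big).$$

By Hurwitz's theorem, the other $2(n-m)$ eigenvalues converge to those of $Z^TQZ$. These limits include each $\lambda_k$, because $W^Tx_k=0$. Deleting one copy of each $\lambda_k$ from both spectra gives the last assertion. $\square$

## 4 Illustrative examples

The following examples are exact and involve no numerical computation. In all of them, $M=I$.

### 4.1 Example 1.

Let

$$D=\begin{pmatrix}-4&0&0\\0&14&0\\0&0&-4\end{pmatrix},\qquad
K=\begin{pmatrix}7&-6\sqrt2&0\\-6\sqrt2&73&-18\sqrt6\\0&-18\sqrt6&31\end{pmatrix}.$$

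Denoting the diagonal entries of $Q$ by $q_1,q_2,q_3$, we have

$$\det Q(\lambda)=q_1q_2q_3-72q_3-1944q_1=(\lambda+1)^6.$$

Here $\bar d=2$, so the bound (3) is attained although two of the three dampers are negative. The roots of $\mathbf e_1^TQ(\theta)\mathbf e_1$ are $2\pm\mathrm i\sqrt3$. A cut at $u=\mathbf e_1$ would therefore reject this model for every $\hat\lambda\le0$.

### 4.2 Example 2.

Let $T$ be the path $1,2,\dots,n$, and suppose that $d_1+\dots+d_k\ne k\bar d$ for $1\le k<n$. Then $\ell$ is the number of permutations with descent set

$$\{k:\ d_1+\dots+d_k<k\bar d\}.$$

For a monotone damping profile, $\ell=1$. For $n=10$ and

$$d=(\bar d,\dots,\bar d)+(1,-2,2,-2,2,-2,2,-2,2,-1),$$

the admissible orderings are the alternating permutations, and $\ell=50521$. By Theorem 3.1, for almost every $(f,g)$ satisfying (6), at least this many tridiagonal matrices with negative off-diagonal entries solve (5).

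### 4.3 Example 3.

We show that a single cut can be arbitrarily expensive in relative terms. Let $n\ge3$, $\hat\lambda=0$, and $D=\operatorname{diag}(n-1,-1,\dots,-1)$. By Theorem 2.1(c), there is a tridiagonal $K_0$ with $\det Q(\lambda)=(\lambda^2+1)^n$. Its off-diagonal entries are nonzero, since otherwise a proper leading block of $D$ would have trace zero.

For $K_\delta=K_0+\delta\,\mathbf e_1\mathbf e_1^T$, the determinant becomes $(\lambda^2+1)^n+\delta\pi(\lambda)$, where $\pi$ is the trailing principal minor of order $n-1$. By the three-term recurrence, consecutive trailing minors have no common root, so $\pi(\mathrm i)\ne0$. As $\delta\to0^+$, the eigenvalues near $\mathrm i$ are therefore

$$\mathrm i+\delta^{1/n}z+o(\delta^{1/n}),\qquad\text{where } z^n=-\pi(\mathrm i)/(2\mathrm i)^n .$$

Since $n\ge3$, one of these $z$ has positive real part. For small $\delta$, a rightmost eigenvalue $\zeta$ is thus nonreal and satisfies $\Re(\zeta)\ge c\,\delta^{1/n}$, with $c>0$ independent of $\delta$. Its unit eigenvector $u$ satisfies $u^*Du=-2\Re(\zeta)$.

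Append an uncoupled stable oscillator, and regard its eigenpairs as the measured ones. Apply the method of [1], with a large bound on the entries. Its first subproblem returns $(D,K_\delta)$ unchanged, and its first cut is made at $u$. By (2), every final model that it can return satisfies $u^*\tilde Du>0$, and so

$$\|\tilde D-D\|_F>2c\,\delta^{1/n}.$$

On the other hand, $(D,K_0)$ meets all the requirements and lies at distance $\delta$. The ratio of the two distances tends to infinity as $\delta\to0$. This does not conflict with Theorem 3.1 of [1], which concerns finite termination.

### 4.4 Example 4.

We close with two limits of the results.

First, the assumption that $D$ is diagonal cannot be dropped from Theorem 2.1(c). Let $n=3$, $v=(\mathbf e_1+\mathbf e_3)/\sqrt2$, and $D=3vv^T-I$, so that $\bar d=0$. Suppose that a positive semidefinite tridiagonal $K$ gives $\det Q(\lambda)=\lambda^6$. The second and third power sums of the eigenvalues are

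$$\operatorname{tr}D^2-2\operatorname{tr}K\qquad\text{and}\qquad 3\operatorname{tr}(DK)-\operatorname{tr}D^3 .$$

Both must vanish, which gives $\operatorname{tr}K=3$ and $v^TKv=5/3$. But $v^TKv=(k_{11}+k_{33})/2\le3/2$, a contradiction.

Second, prescribed eigenvectors can impose conditions other than the trace. If $(\lambda_1,x)$ is a real eigenpair, then both roots of $x^TQ(\theta)x$ are real. When $\alpha(D,K)\le\hat\lambda$, the second root is at most $\hat\lambda$, and so

$$x^TDx\ge-(\lambda_1+\hat\lambda)\,x^Tx .$$

Some further hypothesis, such as the one on $Z^TQZ$ in Theorem 2.3, is therefore unavoidable.

## 5 Final remarks

For diagonal masses and a connected pattern with free diagonal, and in the absence of eigenvector constraints and bounds on the entries, a sparse stiffness matrix allows the same optimal decay rate as a dense one. That rate depends on the damping only through $\operatorname{tr}(M^{-1}D)$. In this setting, the absence of spurious modes forces only an average of the inequalities (2), taken in the non-strict sense. For diagonal damping, the required stiffness is of moderate size, since its trace is given by (9).

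Several questions remain open. We do not know whether the infimum formula of Theorem 2.1(a) holds for a nondiagonal mass matrix with exactly the pattern of $K$. We also do not know whether part (c) holds for nondiagonal $D\in\mathcal S(G)$, since the matrix $D$ in Example 4 lies outside the pattern. Theorem 2.3 gives a sufficient condition and does not characterize the admissible damping matrices for arbitrary measured eigenvectors. Finally, our constructions do not minimize the distance to a given model, and we have no bound on the length of the path in Algorithm 3.1.
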